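# Nested switching regions for the optimal switching problem with finitely many switches: trees and concave rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki [15] computes the free boundaries of an optimal switching problem with $n$ remaining switches, one value of $n$ at a time. We ask how these solutions are related. If a switch is optimal now, is it still optimal for an investor who has one more switch?

We consider an uncontrolled state process, a common positive cost for all switches, and a finite connected undirected graph of permitted switches. If the graph is a tree and the running reward is concave along it, the answer is yes, with no Markov assumption. The proof is a pathwise exchange of switches between two strategies. Conversely, fix an Ornstein–Uhlenbeck process and a convex cone of reward vectors containing the negative distance functions of the graph. The switching regions are nested for all rewards from this cone only if the graph is a tree and the cone consists of concave functions.

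For concave rewards on a tree and a nondegenerate one-dimensional diffusion with the usual regularity, we also prove that exactly one switch is made at each free boundary point where the reward is strictly concave. In the pair-trading model of [15] with positive risk aversion, all free boundaries are therefore monotone in $n$, and simultaneous switches occur only at the initial time.

## 1 Introduction

Optimal switching problems with at most $n$ switches are a standard tool for constructing the solution of the unrestricted problem. Each is an optimal stopping problem whose obstacle comes from the problem with $n-1$ switches, and the values increase to the unrestricted value [2, 4]. The viscosity solution approach to the associated variational inequalities is developed in [11, 12].

In finance, the problem with a fixed $n$ also models an investor whose number of trades is limited. Pair trading over long, square and short positions is treated in this way in [13, 14], and without a limit on the number of trades in [5, 10].

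For multiple stopping, where one kind of right is exercised repeatedly, there are well-known results saying that additional rights enlarge the exercise region. See [3] and the recent papers [1, 8]. Switching differs in two respects. First, the value need not be concave in $n$, because two switches allow a round trip and one does not. Second, several directions compete for the same switches. An investor may spend a single switch on a small gain today, yet save two switches for a profitable round trip elsewhere.

Suzuki [15] constructs the value function with $n$ switches from piecewise classical solutions. Permitted switches are prescribed by a graph, and distant regimes are reached by several simultaneous switches, each of which uses up one right. Under a structural assumption, the free boundaries are sought in certain reference regions. The pasting equations at each boundary contain an unknown integer, the number of switches made there. That paper neither compares the boundaries for different $n$ nor determines this integer in general.

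We prove the following for an uncontrolled state, a common switching cost $K>0$ and a finite connected undirected graph.

1. If the graph is a tree and the reward is concave along it, the value function satisfies a family of exchange inequalities (Theorem 3.1). Consequently the switching regions increase with $n$, and the direction of the switch does not depend on $n$ (Corollary 3.1).
2. Suppose in addition that the state is a one-dimensional diffusion satisfying Assumption 2.2. Then the structural assumption of [15] holds automatically (Proposition 3.1). The unknown integer equals one wherever the reward is strictly concave (Theorem 3.2).
3. Among convex cones of rewards containing the negative distance functions, the two hypotheses in 1 are necessary for nested regions, even for a fixed Ornstein–Uhlenbeck process (Theorem 4.1).

The closest results on switching concern three positions and unlimited trading. Ngo and Pham [10, Proposition 4.1] show that each entry region lies in the opposite exit region, using concavity of the value in the position. Ha and Jeon [5] prove strict separation of entry and exit boundaries on a finite horizon under a balance condition on the fees. They also show that the boundaries can meet for asymmetric fees. Corollary 3.1(ii) and Theorem 3.2 give inclusion and separation for every finite $n$ and every tree. To our knowledge, nestedness in $n$ and its converse have not been obtained before for switching among several regimes.

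The device of pulling two points toward each other along a tree comes from discrete convex analysis [6, 7, 9]. What we add is a simultaneous transfer of remaining switches, which keeps both strategies adapted and within their limits on every path.

Section 2 gives the setting. Section 3 proves the exchange inequalities and their consequences, and Section 4 proves the converse. Section 5 treats the pair-trading model, and Section 6 concludes.

## 2 Assumptions for the Switching Problem

### 2.1 The Value Function

The set $\mathbb I$ of regimes is the vertex set of a finite connected simple undirected graph $G$ with at least two vertices. We write $\mathcal A(\xi)$ for the set of neighbours of $\xi$ and $d$ for the graph distance. A geodesic is a shortest path.

Fix $\delta,K>0$. Let $Z$ be a progressively measurable process on a filtered probability space, with values in any measurable space, started from $z$ under $\mathbb P_z$. The running reward $f$ is measurable and satisfies
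$$\mathbb E_z\int_0^\infty e^{-\delta t}|f(Z_t,\xi)|\,dt<\infty\qquad(\xi\in\mathbb I).$$

A strategy $\alpha\in\mathbb A_n(\xi)$ consists of stopping times $0\le\tau_1\le\dots\le\tau_n\le\infty$ and $\mathcal F_{\tau_i}$-measurable regimes $\iota_i\in\mathcal A(\iota_{i-1})$, where $\iota_0=\xi$. Equal times represent simultaneous switches, and infinite times represent unused switches. Let $\alpha_t$ be the regime after all switches made in $[0,t]$. Define
$$J(z,\alpha)=\mathbb E_z\Big[\int_0^\infty e^{-\delta t}f(Z_t,\alpha_t)\,dt-K\sum_{i=1}^ne^{-\delta\tau_i}\Big],\qquad v(z,\xi,n)=\sup_{\alpha\in\mathbb A_n(\xi)}J(z,\alpha).$$
The value is nondecreasing in $n$ and has a finite limit $v(z,\xi,\infty)$.

For $n\ge1$ and $\hat\xi\in\mathcal A(\xi)$, the loss from switching immediately is
$$w_n^{\xi\hat\xi}(z)=v(z,\xi,n)-v(z,\hat\xi,n-1)+K\ge0 .$$
The switching and continuation regions are
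$$\mathcal S_n^{\xi\hat\xi}=\{w_n^{\xi\hat\xi}=0\},\qquad \mathcal S_n^\xi=\bigcup_{\hat\xi\in\mathcal A(\xi)}\mathcal S_n^{\xi\hat\xi},\qquad \mathcal C_n^\xi=(\mathcal S_n^\xi)^c,$$
with $\mathcal S_0^\xi=\emptyset$.

**Definition 2.1 (Concavity on a tree).** Let $G$ be a tree. A function $h:\mathbb I\to\mathbb R$ is *concave* if $h(\eta)+h(\eta')\le2h(\xi)$ whenever $\eta,\eta'$ are distinct neighbours of $\xi$. It is *strictly concave* if all these inequalities are strict. ◀

A concave function restricts to a concave sequence on each geodesic $\xi_0,\dots,\xi_r$. Hence
$$h(\xi_0)+h(\xi_r)\le h(\xi_j)+h(\xi_{r-j}),\qquad 0\le j\le r.\tag{2.1}$$

**Assumption 2.1 (Concave reward on a tree).** $G$ is a tree, and $f(z,\cdot)$ is concave for every $z$. ◀

With two regimes this assumption places no restriction on $f$.

### 2.2 Diffusions and Simultaneous Switches

The results on free boundaries use the following properties, which are also the starting point of [15, Section 2.1].

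**Assumption 2.2 (Regular diffusion problem).** $Z$ is a diffusion on $\mathbb R$ with generator $\mathcal L=A(z)\partial_z^2+B(z)\partial_z$. The functions $A>0$, $B$ and $f(\cdot,\xi)$ are continuous. For all $\xi$ and $n\ge0$, the function $v(\cdot,\xi,n)$ is a continuous viscosity supersolution of
$$\delta V-\mathcal LV=f(\cdot,\xi)\tag{2.2}$$
on $\mathbb R$, and a $C^2$ solution on $\mathcal C_n^\xi$. ◀

Our examples use the Ornstein–Uhlenbeck process
$$dZ_t=-\theta Z_t\,dt+\sqrt\theta\,dW_t,\qquad\theta>0,\tag{2.3}$$
with the augmented filtration of $W$. For the reward of Section 5, Assumption 2.2 is established in [14]. It also holds for smooth compactly supported $f$. In that case $v(\cdot,\xi,n)$ is bounded and Lipschitz. For $n\ge1$, dynamic programming identifies it with the value of the stopping problem with obstacle $\max_{\hat\xi\in\mathcal A(\xi)}v(\cdot,\hat\xi,n-1)-K$, to which the standard theory applies [11, Section 5.2].

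For (2.3), the solutions of $\mathcal Lu=\delta u$ are spanned by the Hermite functions $H_\nu(z)$ and $H_\nu(-z)$, where $\nu=-\delta/\theta$. The function $H_\nu(-z)$ is positive and increasing. It tends to $0$ at $-\infty$ and grows faster than every power at $+\infty$.

**Lemma 2.1 (Chains of simultaneous switches: cf. [15, Lemma 3.1]).** Let Assumption 2.2 hold, and let $z\in\mathcal S_n^{\xi_0\xi_1}$. Then there is a geodesic $\xi_0,\xi_1,\dots,\xi_m$, with $1\le m\le n$, such that
$$z\in\mathcal S_{n-i+1}^{\xi_{i-1}\xi_i}\quad(1\le i\le m),\qquad z\in\mathcal C_{n-m}^{\xi_m},\qquad f(z,\xi_m)-f(z,\xi_0)\ge m\delta K.\quad◀$$

*Proof.* Follow optimal immediate switches until a continuation region is reached. This takes $m\le n$ steps, and
$$v(z,\xi_0,n)=v(z,\xi_m,n-m)-mK.$$
A shorter route to $\xi_m$ would cost less and leave more switches, so the route is a geodesic. The function $v(\cdot,\xi_m,n-m)-mK$ is $C^2$ near $z$ and touches $v(\cdot,\xi_0,n)$ from below at $z$. The supersolution property gives $f(z,\xi_m)-m\delta K\ge f(z,\xi_0)$. ∎

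## 3 Nested Switching Regions

Assumption 2.1 is in force throughout this section.

### 3.1 Exchange of Switches between Two Strategies

A *status* is a pair $(\xi,n)$ consisting of a regime and a number $n\ge0$ of remaining switches. A *move* replaces $(\xi,n)$, with $n\ge1$, by $(\hat\xi,n-1)$ for some $\hat\xi\in\mathcal A(\xi)$.

Call $\varphi:\mathbb Z\to\mathbb Z$ a *transfer rule* if
$$\varphi(-x)=-\varphi(x),\qquad \varphi(x+2)-\varphi(x)\in\{0,2\}\qquad(x\in\mathbb Z).$$
Given statuses $(\xi,n)$ and $(\eta,m)$, let $\xi=\xi_0,\dots,\xi_r=\eta$ be the geodesic between their regimes, and put $s=m-n$. Define
$$j=\frac{\varphi(s+r)-\varphi(s-r)}2,\qquad k=\frac{\varphi(s+r)+\varphi(s-r)}2 .\tag{3.1}$$
Then $j$ is an integer between $0$ and $r$. By oddness, $2k=\varphi(r+s)-\varphi(r-s)$, so $k$ is an integer between $0$ and $s$. Therefore
$$\Phi\big((\xi,n),(\eta,m)\big)=\big((\xi_j,\,n+k),\ (\xi_{r-j},\,m-k)\big)\tag{3.2}$$
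is again a pair of statuses.

The basic case is $r+s$ odd and $\varphi=\operatorname{sgn}$ on the odd integers. If $|s|>r$, the investor with more switches hands one to the other. If $|s|<r$, each takes one step toward the other.

**Lemma 3.1 (One move produces one move).** Suppose that one of the two statuses makes a move and the other is unchanged. Then one component of their image under $\Phi$ makes a move and the other is unchanged. ◀

*Proof.* Interchanging the arguments of $\Phi$ replaces $(s,j,k)$ by $(-s,j,-k)$ and reverses the geodesic. It therefore interchanges the components of (3.2). So we may assume that $(\xi,n)$ moves to $(\hat\xi,n-1)$, which increases $s$ by one. Since $G$ is a tree, there are two cases.

(i) The distance increases. The new geodesic is $\xi_{-1},\xi_0,\dots,\xi_r$, with $\xi_{-1}=\hat\xi$. The number $s+r$ increases by $2$, and $s-r$ is unchanged. Thus $(j,k)$ becomes $(j+\epsilon,k+\epsilon)$ for some $\epsilon\in\{0,1\}$. The new image is
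$$\big((\xi_{j-1+\epsilon},\,n+k-1+\epsilon),\ (\xi_{r-j-\epsilon},\,m-k-\epsilon)\big).$$

(ii) The distance decreases, so $\hat\xi=\xi_1$. The number $s-r$ increases by $2$, and $s+r$ is unchanged. Thus $(j,k)$ becomes $(j-\epsilon,k+\epsilon)$ for some $\epsilon\in\{0,1\}$. The new image is
$$\big((\xi_{j+1-\epsilon},\,n+k-1+\epsilon),\ (\xi_{r-j+\epsilon},\,m-k-\epsilon)\big).$$

In both cases the first component alone moves if $\epsilon=0$, and the second alone moves if $\epsilon=1$. ∎

**Lemma 3.2 (Exchange of strategies).** In the notation (3.1)–(3.2), let $\alpha\in\mathbb A_n(\xi)$ and $\beta\in\mathbb A_m(\eta)$. Then there are $\alpha'\in\mathbb A_{n+k}(\xi_j)$ and $\beta'\in\mathbb A_{m-k}(\xi_{r-j})$ such that
$$J(z,\alpha)+J(z,\beta)\le J(z,\alpha')+J(z,\beta'),\qquad \sup_t d(\alpha_t,\alpha'_t)\le\sup|\varphi|.\quad◀$$

*Proof.* List the switches of $\alpha$ and $\beta$ chronologically. At equal times put those of $\alpha$ first, keeping the order within each strategy. The time $\rho_i$ of the $i$-th entry is the $i$-th smallest of finitely many stopping times, so it is a stopping time. On $\{\rho_i<\infty\}$, the pair of statuses after this entry is $\mathcal F_{\rho_i}$-measurable.

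Apply $\Phi$ to the initial pair and to the pair after each entry with finite time. By Lemma 3.1, each such entry produces exactly one move of one component. Which component moves, and where, is $\mathcal F_{\rho_i}$-measurable. Hence the successive moves of each component occur at stopping times and define a strategy. Call these strategies $\alpha'$ and $\beta'$. The numbers of remaining switches in (3.2) are never negative, so $\alpha'$ and $\beta'$ belong to the stated classes.

The pairs $(\alpha,\beta)$ and $(\alpha',\beta')$ have the same switching times, counted with multiplicity. They therefore pay the same total cost. By (2.1),
$$f(Z_t,\alpha_t)+f(Z_t,\beta_t)\le f(Z_t,\alpha'_t)+f(Z_t,\beta'_t)\qquad(t\ge0).$$
This proves the first inequality. The distance $d(\alpha_t,\alpha'_t)$ is the current value of $j$ in (3.1), which proves the second. ∎

**Theorem 3.1 (Exchange inequalities).** Let Assumption 2.1 hold. Let $\xi_0,\dots,\xi_r$ be a geodesic, and take integers $n,s\ge0$, $0\le j\le r$ and $0\le k\le s$. Suppose that

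- $k-j$ lies between $0$ and $s-r$, endpoints included;
- $k-j$ is even if $s-r$ is even.

Then, for every $z$,
$$v(z,\xi_0,n)+v(z,\xi_r,n+s)\le v(z,\xi_j,n+k)+v(z,\xi_{r-j},n+s-k).\quad◀\tag{3.3}$$

*Proof.* By Lemma 3.2, it suffices to find a transfer rule with $\varphi(s-r)=k-j$ and $\varphi(s+r)=k+j$. Put
$$x_1=|s-r|,\qquad x_2=s+r,\qquad y_1=|k-j|,\qquad y_2=k+j .$$
Then $0\le y_1\le x_1$ and
$$0\le y_2-y_1=2\min(j,k)\le2\min(r,s)=x_2-x_1 .$$

If $x_1$ is even, then so is $y_1$, and we start from $\varphi(0)=0$. If $x_1$ is odd, we start from the value $\varphi(1)\in\{0,1\}$ that has the parity of $y_1$. In either case we can continue along the nonnegative integers of the parity of $x_1$, with increments in $\{0,2\}$, through $(x_1,y_1)$ and $(x_2,y_2)$.

Extend $\varphi$ by oddness, and set it to zero on the other parity class. This is a transfer rule. The first hypothesis gives $\varphi(s-r)=k-j$. ∎

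### 3.2 Dependence on the Number of Remaining Switches

**Corollary 3.1 (Nested regions).** Let Assumption 2.1 hold, let $\hat\xi\in\mathcal A(\xi)$, and let $n\ge1$.

(i) We have $w_{n+1}^{\xi\hat\xi}\le w_n^{\xi\hat\xi}$. In particular,
$$\mathcal S_1^{\xi\hat\xi}\subset\mathcal S_2^{\xi\hat\xi}\subset\mathcal S_3^{\xi\hat\xi}\subset\cdots .$$

(ii) If $\bar\xi\in\mathcal A(\hat\xi)\setminus\{\xi\}$, then $w_{n+1}^{\xi\hat\xi}\le w_n^{\hat\xi\bar\xi}$. In particular, $\mathcal S_n^{\hat\xi\bar\xi}\subset\mathcal S_{n+1}^{\xi\hat\xi}$.

(iii) The marginal value $\Delta_n(z,\xi)=v(z,\xi,n)-v(z,\xi,n-1)$ satisfies
$$\Delta_{n+2}(z,\xi)\le\Delta_{n+1}(z,\hat\xi)\le\Delta_n(z,\xi).$$

(iv) For each $(z,\xi)$, at most one $\eta\in\mathcal A(\xi)$ satisfies $z\in\bigcup_p\mathcal S_p^{\xi\eta}$. ◀

*Proof.* The choice $(r,s,j,k)=(1,2,0,1)$ in Theorem 3.1 gives
$$v(z,\hat\xi,n-1)+v(z,\xi,n+1)\le v(z,\hat\xi,n)+v(z,\xi,n).$$
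This is (i). It also reads $\Delta_{n+1}(z,\xi)\le\Delta_n(z,\hat\xi)$, and using both orientations of the edge gives (iii).

The choice $(r,s,j,k)=(2,2,1,1)$ gives
$$v(z,\bar\xi,n-1)+v(z,\xi,n+1)\le2v(z,\hat\xi,n),$$
which is (ii). Letting $n\to\infty$ shows that $v(z,\cdot,\infty)$ is concave.

If $z\in\mathcal S_p^{\xi\eta}$ for some $p$, then (i) gives $v(z,\eta,\infty)=v(z,\xi,\infty)+K$. By concavity, two different neighbours cannot both have this property. This proves (iv). ∎

Thus the decision at $(z,\xi)$ is described for all $n$ by one direction and one critical number, possibly infinite. The state lies in the switching region exactly when at least that many switches remain.

**Corollary 3.2 (Proximity of optimal strategies).** Let Assumption 2.1 hold. Suppose that $\alpha$ is optimal in $\mathbb A_n(\xi)$ and that $\mathbb A_{n+p}(\xi)$ contains an optimal strategy, where $p\ge1$. Then $\mathbb A_{n+p}(\xi)$ contains an optimal strategy $\alpha'$ with $d(\alpha_t,\alpha'_t)\le p$ for all $t$. ◀

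*Proof.* Let $\beta$ be optimal in $\mathbb A_{n+p}(\xi)$. Take $\varphi(x)=\max(-p,\min(x,p))$ for $x\equiv p\pmod 2$, and $\varphi(x)=0$ otherwise. Initially $r=0$ and $s=k=p$. Lemma 3.2 gives $\alpha'\in\mathbb A_{n+p}(\xi)$ and $\beta'\in\mathbb A_n(\xi)$ whose payoffs sum to at least $v(z,\xi,n+p)+v(z,\xi,n)$. Both are therefore optimal, and the distance bound holds because $\sup|\varphi|=p$. ∎

### 3.3 The Number of Switches at a Free Boundary

The reference regions of [15] are
$$\mathcal Q^{\xi\hat\xi}=\{z: f(z,\hat\xi)-f(z,\xi)\ge\delta K\},\qquad\hat\xi\in\mathcal A(\xi).$$
Parts (i) and (ii) below are imposed as Assumption 3.1 in [15]. Part (iii) is a known consequence of such properties [12, 14], and we include its short proof.

**Proposition 3.1 (Structure of the switching regions).** Let Assumptions 2.1 and 2.2 hold.

(i) For fixed $\xi$, the sets $\mathcal Q^{\xi\hat\xi}$ are pairwise disjoint.

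(ii) $\mathcal S_n^{\xi\hat\xi}\subset\mathcal Q^{\xi\hat\xi}$.

(iii) For each interval $I\subset\mathcal Q^{\xi\hat\xi}$, the set $I\cap\mathcal S_n^{\xi\hat\xi}$ is an interval, possibly empty or a single point. ◀

*Proof.* (i) By concavity, at most one neighbour of $\xi$ has a strictly larger reward than $\xi$.

(ii) Along the geodesic of Lemma 2.1, the increments of $f(z,\cdot)$ are nonincreasing and their average is at least $\delta K$. So the first increment is at least $\delta K$.

(iii) Otherwise $w=w_n^{\xi\hat\xi}$ has a positive local maximum at an interior point $z$ of $I$. By (i) and (ii), $z\in\mathcal C_n^\xi$. The function $v(\cdot,\xi,n)+K-w(z)$ is $C^2$ near $z$ and touches $v(\cdot,\hat\xi,n-1)$ from below there. Hence
$$f(z,\xi)+\delta K-\delta w(z)\ge f(z,\hat\xi),$$
which contradicts $z\in\mathcal Q^{\xi\hat\xi}$. ∎

**Theorem 3.2 (A single switch at the free boundary).** Let Assumptions 2.1 and 2.2 hold. Let $\bar z\in\partial\mathcal C_n^\xi$, and let $\hat\xi$ be the unique neighbour with $\bar z\in\mathcal S_n^{\xi\hat\xi}$. If $f(\bar z,\cdot)$ is strictly concave, then $\bar z\in\mathcal C_{n-1}^{\hat\xi}$. ◀

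*Proof.* Let $\xi_0=\xi,\ \xi_1=\hat\xi,\dots,\xi_m$ be the geodesic of Lemma 2.1 at $\bar z$. Suppose that $m\ge2$. Put
$$u_i=v(\cdot,\xi_i,n-i)-iK,\qquad w_i=u_{i-1}-u_i,\qquad g_i=f(\cdot,\xi_i)-f(\cdot,\xi_{i-1}).$$
All the $w_i$ vanish at $\bar z$. By Corollary 3.1(ii),
$$0\le w_1\le w_2\le\dots\le w_m\quad\text{on }\mathbb R.\tag{3.4}$$
In particular $y=w_2-w_1\ge0$ and $y(\bar z)=0$.

Proposition 3.1(ii) gives $g_i(\bar z)\ge\delta K$, and strict concavity gives $g_1(\bar z)>g_2(\bar z)$. Choose an open interval $N\subset\mathcal C_{n-m}^{\xi_m}$ containing $\bar z$ on which
$$g_i>0\quad(1\le i\le m),\qquad g_1>\delta K,\qquad \delta y<g_1-g_2 .$$
On $N$, the only neighbour of $\xi_{i-1}$ with a larger reward is $\xi_i$. Proposition 3.1(ii) therefore gives
$$N\cap\mathcal C_{n-i+1}^{\xi_{i-1}}=N\cap\{w_i>0\},\qquad1\le i\le m.\tag{3.5}$$

By Proposition 3.1(iii), the zeros of $w_1$ in $N$ form an interval. Since $\bar z\in\partial\mathcal C_n^\xi$, the function $w_1$ is positive on one whole side of $\bar z$ in $N$. We treat the right side $O=N\cap(\bar z,\infty)$; the left side is symmetric.

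By (3.4), (3.5) and the choice of $N$, every $u_i$ is $C^2$ on $O$ and satisfies $(\delta-\mathcal L)u_i=f(\cdot,\xi_i)-i\delta K$ there. Since $y=2u_1-u_0-u_2$,
$$\mathcal Ly=\delta y-(g_1-g_2)<0\quad\text{on }O.$$
So on $O$ the function $y$ is strictly concave with respect to the scale function of $Z$, whose derivative is continuous and positive. Since $y\ge0$ and $y(\bar z)=0$, there is $c>0$ such that $y(z)\ge c(z-\bar z)^+$ near $\bar z$. Consequently
$$u_0-u_m=\sum_{i=1}^mw_i\ge y\ge c(z-\bar z)^+\quad\text{near }\bar z.$$

For every $M>0$, the function
$$u_m(z)+\tfrac c2(z-\bar z)+M(z-\bar z)^2$$
is therefore $C^2$ near $\bar z$ and locally touches $u_0$ from below at $\bar z$. Since $A(\bar z)>0$, the supersolution inequality for (2.2) fails when $M$ is large. This contradiction proves $m=1$. ∎

## 4 Necessity of Trees and Concavity

Let $\mathcal H\subset\mathbb R^{\mathbb I}$ be closed under nonnegative linear combinations, and suppose that it contains $-d(\cdot,x)$ for every $x\in\mathbb I$. The smallest such cone describes tracking problems, in which the investor is penalized for the distance to one or more target regimes. On a tree, that cone consists of concave functions.

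**Lemma 4.1 (A round trip just out of reach).** Suppose that $G$ has a cycle, or that $G$ is a tree and some member of $\mathcal H$ is not concave. Then there are an edge $e=\{\xi,\hat\xi\}$, an integer $\ell\ge1$ and $h\in\mathcal H$ such that
$$\mu:=\max_{d(u,e)\le\ell-1}h(u)=\max_{d(u,\hat\xi)\le\ell-1}h(u)<\max_{d(u,\xi)\le\ell}h(u)=:\mu'.\quad◀\tag{4.1}$$

*Proof.* (i) Suppose that $G$ has a cycle. Take a shortest one, of length $2\ell+1$ or $2\ell+2$, and an edge $e=\{\xi,\hat\xi\}$ on it. Distances along a shortest cycle agree with distances in $G$.

Walk $\ell$ steps along the cycle from $\xi$, away from $\hat\xi$, and call the endpoint $x$. Define $\hat x$ in the same way from $\hat\xi$. Then $d(x,e)=d(\hat x,e)=\ell$, and $q=d(x,\hat x)$ is $0$ or $1$.

Let $h=-d(\cdot,x)-d(\cdot,\hat x)$, so that $h(x)=-q$. Outside $\{x,\hat x\}$ we have $h\le-q-2$. For $q=1$ this uses the fact that $G$ has no triangle. Equality holds at the vertex just before $\hat x$ on the walk from $\hat\xi$. This proves (4.1).

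(ii) Suppose that $G$ is a tree and that $h(\hat\xi)+h(x)>2h(\xi)$ for some $h\in\mathcal H$ and distinct $\hat\xi,x\in\mathcal A(\xi)$. The functions $-d(\cdot,\hat\xi)$ and $-d(\cdot,x)$ are affine along $\hat\xi,\xi,x$, with opposite slopes. Adding a nonnegative multiple of one of them, we may assume $h(\hat\xi)=h(\xi)$. Then $h(x)>h(\xi)$, and (4.1) holds with $\ell=1$. ∎

**Theorem 4.1 (Characterization of nestedness).** Fix the process (2.3), the constants $\delta,K>0$, the graph $G$ and a cone $\mathcal H$ as above. The following are equivalent.

(a) For every smooth compactly supported reward with $f(z,\cdot)\in\mathcal H$ for all $z$, we have $\mathcal S_n^\xi\subset\mathcal S_{n+1}^\xi$ for all $\xi$ and $n$.

(b) $G$ is a tree and every member of $\mathcal H$ is concave. ◀

*Proof.* Corollary 3.1 shows that (b) implies (a). Suppose that (b) fails, and take $e,\ell,h$ satisfying (4.1). Put $n=2\ell-1$. We construct a reward for which $\mathcal S_n^\xi\not\subset\mathcal S_{n+1}^\xi$.

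*(i) The reward.* Define
$$h_1=2-d(\cdot,\xi)-2d(\cdot,\hat\xi),\qquad h_2=\frac{2(h-\mu)}{\mu'-\mu},\qquad h_3=M\big(1-d(\cdot,\xi)-d(\cdot,\hat\xi)\big),$$
where $M=\max h_2>0$. Then $h_1(\hat\xi)=1$, $h_1(\xi)=0$, and $h_1<0$ elsewhere. Also $h_3=0$ on $e$ and $h_3\le-M$ elsewhere. Put
$$\varepsilon=\frac1{4(1+\operatorname{osc}h_1+\operatorname{osc}h_2)},$$
where $\operatorname{osc}$ denotes the maximum minus the minimum.

Let $\psi$ be the multiple of $H_\nu(-z)$ with $\psi(0)=4K$. The hitting time $T_y$ of $y$ satisfies $\mathbb E_ze^{-\delta T_y}=\psi(z)/\psi(y)$ for $z\le y$. Write
$$R\chi(z)=\mathbb E_z\int_0^\infty e^{-\delta t}\chi(Z_t)\,dt.$$

Starting from $z_1=0$, choose successively $\chi_1,z_2,\chi_2,z_3,\chi_3$ as follows. The function $\chi_i\ge0$ is smooth, supported in $(z_i,z_i+1)$, and normalized by $R\chi_i(z_i)=\psi(z_i)$. The point $z_{i+1}>z_i+1$ is so large that
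$$R\chi_i(z_{i+1})\le\varepsilon\psi(z_{i+1}),\qquad 2\ell K\le\varepsilon\psi(z_{i+1}).\tag{4.2}$$
This is possible because $R\chi_i$ is bounded and $\psi\to\infty$. Set
$$f(z,u)=\sum_{i=1}^3\chi_i(z)h_i(u).$$
Each $h_i$ is a member of $\mathcal H$ plus a constant. Removing these constants subtracts a function of $z$ alone from $f$ and changes no switching region. So it suffices to study this $f$.

For $\chi\ge0$, the strong Markov property gives $R\chi(z)\ge\mathbb E_z[e^{-\delta T_y}]R\chi(y)$. Equality holds if $\chi$ vanishes on the side of $y$ containing $z$. It follows that
$$R\chi_i=\psi\ \text{ on }(-\infty,z_i],\qquad R\chi_i\le\psi\ \text{ on }\mathbb R,\qquad R\chi_2\le R\chi_3\ \text{ on }\mathbb R.\tag{4.3}$$
For the first relation, take $y=z_i$. For the second, start at $z_i$ and take $y>z_i$. The third follows from the first two on $(-\infty,z_3]$, and it extends to $z>z_3$ by taking $y=z_3$.

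*(ii) An upper bound with $n$ switches.* Let $\eta\in e$ and $\alpha\in\mathbb A_n(\eta)$. Let $\rho$ be the first time at which $d(\alpha_t,e)\ge\ell$. Before $\rho$, both $h_2(\alpha_t)$ and $h_3(\alpha_t)$ are nonpositive. At time $\rho$ at most $\ell-1$ switches remain, so $\alpha$ never returns to $e$. The expected contribution of $\chi_2h_2+\chi_3h_3$ is therefore at most
$$M\,\mathbb E_z\big[e^{-\delta\rho}(R\chi_2-R\chi_3)(Z_\rho);\ \rho<\infty\big]\le0 .$$
Since $h_1\le1$, we obtain
$$v(z,\eta,n)\le R\chi_1(z)\le\psi(z),\qquad\eta\in e,\ z\in\mathbb R.\tag{4.4}$$

*(iii) Lower bounds from round trips.* Let $z\le z_2$, $\eta\in e$ and $d(\eta,u)\le\ell$. Consider the strategy that goes from $\eta$ to $u$ along a geodesic at time $T_{z_2}$ and returns at time $T_{z_3}$.

The term $\chi_3h_3$ contributes zero. For $i=1,2$, the part of $R\chi_i(z)$ accumulated after $T_{z_{i+1}}$ is at most $\varepsilon\psi(z)$, by (4.2). The rest of $R\chi_1(z)$ is accumulated in regime $\eta$, and the rest of $R\chi_2(z)=\psi(z)$ in regime $u$. The expected cost is at most $2\ell K\psi(z)/\psi(z_2)\le\varepsilon\psi(z)$. By the choice of $\varepsilon$,
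$$v\big(z,\eta,2d(\eta,u)\big)\ge h_1(\eta)R\chi_1(z)+\big(h_2(u)-\tfrac14\big)\psi(z).$$

By (4.1), we may take $\eta=\xi$, $d(\xi,u)\le\ell$ and $h_2(u)=2$. This gives
$$v(z,\xi,n+1)\ge\tfrac74\psi(z),\qquad z\le z_2.\tag{4.5}$$
We may also take $\eta=\hat\xi$, $d(\hat\xi,u)\le\ell-1$ and $h_2(u)=0$. This gives
$$v(0,\xi,n)\ge v(0,\hat\xi,n-1)-K\ge\tfrac34\psi(0)-K=\tfrac12\psi(0).\tag{4.6}$$

*(iv) The switching regions.* Suppose that $z<z_2$ belongs to $\mathcal S_{n+1}^\xi$. The geodesic of Lemma 2.1 ends at a regime with a strictly larger reward than $\xi$. Since $f(z,\cdot)=\chi_1(z)h_1$, that regime is $\hat\xi$. By (4.4),
$$v(z,\xi,n+1)=v(z,\hat\xi,n)-K<\psi(z),$$
which contradicts (4.5). Thus $\mathcal S_{n+1}^\xi$ does not meet $(-\infty,z_2)$.

Suppose that $\mathcal S_n^\xi$ does not meet this half-line either. Since $f(\cdot,\xi)=0$ there, $v(\cdot,\xi,n)$ is a bounded solution of $\mathcal Lu=\delta u$ on it, and hence a multiple of $\psi$. By continuity, (4.4) and (4.2),
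$$\frac{v(0,\xi,n)}{\psi(0)}=\frac{v(z_2,\xi,n)}{\psi(z_2)}\le\varepsilon<\frac12 .$$
This contradicts (4.6). Therefore $\mathcal S_n^\xi\not\subset\mathcal S_{n+1}^\xi$. ∎

In particular, the regions are nested for all tracking problems exactly when $G$ is a tree. They are nested for all rewards exactly when there are two regimes.

## 5 Application to the Pair-Trading Model of [14, 15]

### 5.1 Problem Formulation

The normalized spread $Z$ follows (2.3). The regimes $-1,0,1$ are the short, square and long positions, with $\mathcal A(\pm1)=\{0\}$ and $\mathcal A(0)=\{\pm1\}$. The reward is
$$f(z,\xi)=-\xi\sqrt\theta\,\sigma z-\lambda|\xi|\frac{\sigma^2}\theta z^2,\qquad\sigma,\lambda>0,\tag{5.1}$$
where $\lambda$ measures risk aversion. The graph is a path, and
$$2f(z,0)-f(z,1)-f(z,-1)=2\lambda\sigma^2z^2/\theta .$$
So Assumption 2.1 holds, with strict concavity for $z\ne0$.

The value without switches is [15, Section 4.1]
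$$v(z,\xi,0)=-(k_2|\xi|z^2+k_1\xi z+k_0|\xi|),$$
$$k_2=\frac{\lambda\sigma^2}{\theta(2\theta+\delta)},\qquad k_1=\frac{\sqrt\theta\,\sigma}{\theta+\delta},\qquad k_0=\frac{\lambda\sigma^2}{\delta(2\theta+\delta)}.$$
The problem is invariant under $(z,\xi)\mapsto(-z,-\xi)$. It therefore suffices to describe the exit from the long position and the entry into the short position.

### 5.2 Order of the Free Boundaries

**Theorem 5.1 (Monotone and separated free boundaries).** In the model (5.1), for all $\theta,\sigma,\lambda,\delta,K>0$ and $n\ge1$, the following hold.

(i) $\mathcal C_n^1=(a_n,b_n)$ is a bounded interval, and
$$a_n\le a_{n+1}<0<b_{n+1}\le b_n .$$

(ii) $\mathcal S_n^{0,-1}$ is empty or a compact interval $[c_n^-,c_n^+]$. If it is nonempty, then so is $\mathcal S_{n+1}^{0,-1}$, and
$$c_{n+1}^-\le c_n^-\le c_n^+\le c_{n+1}^+,\qquad b_{n+1}<c_n^- .$$

(iii) Exactly one switch is made at every free boundary point. The feedback rule that switches whenever $Z$ lies in the current switching region makes no simultaneous switches at positive times. ◀

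*Proof.* The set $\mathcal Q^{1,0}$ consists of two closed half-lines, one on each side of $0$. The set $\mathcal Q^{0,-1}$ is empty or a compact interval in $(0,\infty)$.

(i) The function $v(\cdot,1,n)$ is bounded, since it lies between $-K$ and $\sup f/\delta$. Suppose that $\mathcal C_n^1$ contained a half-line. On it, $v(\cdot,1,n)-v(\cdot,1,0)$ would solve $\mathcal Lu=\delta u$ and grow like $k_2z^2$. This is impossible, because every solution either tends to zero or grows faster than every power in absolute value.

Hence $\mathcal S_n^{1,0}$ is unbounded in both directions. By Proposition 3.1, it consists of one closed half-line in each component of $\mathcal Q^{1,0}$. Corollary 3.1(i) gives the order of the endpoints.

(iii) No reference region contains $0$, so Theorem 3.2 applies at every free boundary point. After any switches at time zero, the state lies in an open continuation region. By continuity of $Z$, the next switch occurs on the boundary of that region. It leads directly into another open continuation region, and the argument repeats.

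(ii) The shape and the monotonicity follow from Proposition 3.1 and Corollary 3.1(i). Corollary 3.1(ii) gives $\mathcal S_n^{0,-1}\subset\mathcal S_{n+1}^{1,0}$, so $b_{n+1}\le c_n^-$. By (iii), $b_{n+1}\in\mathcal C_n^0$, so the inequality is strict. ∎

For $\lambda>0$, the integers $m_1,m_2$ in the pasting equations of [15, Section 4.2.2] are thus always equal to $1$. The search for the exit boundaries at step $n+1$ can also be confined to the bounded set $\mathcal Q^{1,0}\cap[a_n,b_n]$.

**Remark 5.1 (The parity condition).** The value need not be concave in $n$, even in this model. Take $\lambda$ so large that $k_1^2\le4k_0k_2$. Then $v(\cdot,\pm1,0)\le0$, so $v(\cdot,0,1)=v(\cdot,0,0)=0$.

Now start at a point $z$ with $f(z,1)>0$. Go long immediately, and close the position when $Z$ leaves $\{f(\cdot,1)>0\}$. The expected running reward is positive and does not depend on $K$. Hence $v(z,0,2)>0$ for small $K$. So (3.3) fails for $(r,s,j,k)=(0,2,0,1)$, and the parity hypothesis of Theorem 3.1 cannot be dropped. ◀

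**Remark 5.2 (Counting a reversal as two switches).** Suppose that a direct reversal between $1$ and $-1$ is allowed as a single switch of cost $K$, so that $G$ is a triangle. Then (4.1) holds with $\xi=1$, $\hat\xi=0$, $\ell=1$ and $h(u)=-u$. The vectors in the proof of Theorem 4.1, listed at $u=-1,0,1$, are
$$h_1=(-1,1,0),\qquad h_2=(2,0,-2),\qquad h_3=(-2,0,0).$$
All three are concave in the position. The resulting reward has $\mathcal S_1^1\not\subset\mathcal S_2^1$ on the triangle. On the path, the same reward has nested regions by Corollary 3.1. ◀

## 6 Conclusion

For an uncontrolled state and a common switching cost, concave rewards on a tree give switching regions that grow with the number of remaining switches. This holds although the value itself need not be concave in that number. For cones of rewards containing the tracking penalties, a single cycle or a single nonconcave reward vector is enough to produce a counterexample.

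In the pair-trading model of [15] with positive risk aversion, treating a reversal as two simultaneous switches makes the graph a tree and so orders the free boundaries. After the initial time, the optimal feedback rule never makes such a reversal.

The exchange argument uses that both strategies face the same state process and pay the same cost for every switch. Regime-dependent dynamics, edge-dependent costs and directed graphs remain to be studied.
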